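# A Sharp Threshold for Dimension-Free Equivariant Flows to Single-Trace Densities on $SU(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flows of conjugation-invariant potentials are used to sample densities on $SU(n)$ that arise in lattice gauge theory. For fixed $n$ they reach every smooth positive invariant density, but this does not say how badly they must distort the group as $n$ grows. We determine when the distortion stays bounded for the densities proportional to $\exp(-n\operatorname{tr}V(U))$, where $V$ is any fixed smooth function on the circle. Haar measure can be transported to them with Hilbert–Schmidt Lipschitz constants bounded in $n$ if and only if the function $1-\sum_k|k|\hat V_ke^{ikx}$ is strictly positive. In that case an equivariant flow gives an exact transport that is bi-Lipschitz uniformly in $n$, with no convexity assumption. If the function is negative somewhere, every exact transport has Lipschitz constant exponentially large in $n$. For the Wilson action the threshold is the Gross–Witten–Wadia transition.

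## 1 Introduction

Flow-based samplers turn a simple prior into a target distribution by a change of variables. Katsman et al. [16] showed how to respect the symmetries of a manifold by flowing along the gradient of an invariant potential. Their main examples, taken from Boyda et al. [4], are the densities

$$p(U)\propto\exp\Big(\frac\beta n\operatorname{Re}\operatorname{tr}\sum_k c_kU^k\Big),\qquad U\in SU(n).\tag{1}$$

Their experiments take $n=2,3$, and their universality theorem concerns one manifold at a time. A sampler is needed most in high dimension, so one would like to know whether these flows stay well conditioned as $n$ grows. The natural scaling is $\beta=\lambda n^2$, in which energy and entropy are comparable. There the Wilson action ($c_1=1$, all other $c_k=0$) has a phase transition at $|\lambda|=1$, where a gap opens in the spectrum of $U$ [11, 24].

We show that, for every smooth single-trace action, the vanishing of the limiting eigenvalue density is the only obstruction to uniformly Lipschitz transport. The standard approaches do not reach this conclusion, for three reasons.

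1. Perturbation bounds depend on the size of the log-density or of its gradient. In the present scaling they grow at least exponentially in $n^2$.
2. Convexity fails well before the transition. For the potential $V(x)=-(\lambda/k)\cos kx$, the Bakry–Émery criterion requires $|\lambda|<1/(2k)$, while the transition occurs at $|\lambda|=1$.
3. Expansions around the equilibrium measure give approximate transports. An exact Lipschitz transport must also be controlled on atypical configurations and at collisions of eigenvalues.

Our argument uses the symmetry itself. The derivatives of an invariant potential satisfy a closed system of equations in which eigenvalue repulsion acts as damping. The contributions are the following.

- For every smooth single-trace action with strictly positive limiting eigenvalue density, we obtain an exact equivariant flow from Haar measure whose potential has Hessian bounded uniformly in $n$.
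- Under the same assumption, the Fokker–Planck flow of [16, Theorem 4], started from Haar measure, is Lipschitz uniformly in $n$.
- The assumption is necessary, even for maps that are neither equivariant nor invertible. At the threshold the Lipschitz constant of an exact transport must diverge, and beyond it the constant grows at least exponentially.

## 2 Related Work

**Equivariant Flows and Trivializing Maps.** Invariant potentials were used for Euclidean flows by Köhler et al. [18] and for manifolds by Katsman et al. [16]. Neither of the two flows analyzed here is new. The first is Moser's [21], which Lüscher introduced to gauge theory as the trivializing map [19]. The second is the heat-flow construction of Kim and Milman [17], which also appears in [16]. Our contribution is the estimates.

**Lipschitz Transport.** Dimension-free bounds go back to Caffarelli's theorem for log-concave measures [5]. Fathi, Mikulincer and Shenfeld [10] treat log-Lipschitz perturbations, including on manifolds, and Gwóźdź [13] treats the Brenier map for such perturbations of the Gaussian. The relevant parameter there is the squared log-Lipschitz constant divided by the curvature. For our densities it has order $n^2$.

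**Transport for Matrix Models.** Guionnet and Shlyakhtenko [12] constructed transports for small perturbations of the Gaussian, and with Dabrowski [6] for a class of convex potentials. Jekel, Nikitopoulos and Parraud [15] derive asymptotic expansions of transport maps. These works allow several matrices, which we do not. For one matrix with a non-convex one-cut potential, the closest results are the change of variables of Shcherbina [23] and the approximate transports of Bekerman, Figalli and Guionnet [2]. We know of no earlier exact transport with global, dimension-free Lipschitz bounds up to the phase transition.

**Techniques.** The parabolic equation for the gradient of a log-gas observable is used by Erdős and Yau [9], and our Hessian equations resemble the eigenvector moment flow of Bourgade and Yau [3]. Compensating for regions of negative curvature by a weight is an idea of Elworthy and Rosenberg [8]. Stationary measures for a non-convex quartic potential were classified by complex analysis in [7].

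## 3 Background

### 3.1 Single-Trace Densities

We give $SU(n)$, $n\ge2$, the metric $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. All Lipschitz constants refer to this metric. Its Ricci curvature is $n/2$, so Haar probability measure satisfies [1]

$$\operatorname{Var}F\le\frac2n\int|\nabla F|^2,\qquad \operatorname{Ent}F^2\le\frac4n\int|\nabla F|^2.\tag{2}$$

We write $\|\nabla F\|_{\rm op}$ for the matrix operator norm of the gradient, and $\|\operatorname{Hess}F\|$ for the largest absolute value of an eigenvalue of the Hessian.

Let $V:\mathbb R/2\pi\mathbb Z\to\mathbb R$ be smooth. If $U$ has eigenvalues $e^{i\theta_j}$, put $\operatorname{tr}V(U)=\sum_jV(\theta_j)$. The target is

$$\pi=\pi_{V,n}=Z^{-1}e^{-n\operatorname{tr}V(U)}\,dU.$$

Let $|D|$ be the Fourier multiplier $e^{ikx}\mapsto|k|e^{ikx}$, and define

$$\varrho_V=1-|D|V,\qquad \mu_V=\varrho_V(x)\frac{dx}{2\pi}.$$

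When $\varrho_V\ge0$, the measure $\mu_V$ is the limiting eigenvalue distribution (Appendix A.4). With $c(x)=1/(2\sin^2(x/2))$ we have

$$|D|f(y)=\mathrm{p.v.}\!\int c(x)\big(f(y)-f(y-x)\big)\frac{dx}{2\pi},\qquad |D|\varrho_V=V''.\tag{3}$$

For $\Lambda\ge1$ and $0<\varepsilon\le1$, let $\mathcal V(\Lambda,\varepsilon)$ be the set of smooth $V$ with $\varrho_V\ge\varepsilon$ and $|V^{(j)}|\le\Lambda$ for $0\le j\le4$. On this set $\varrho_V$ is bounded in $C^2$, by Cauchy–Schwarz applied to its Fourier series.

### 3.2 Invariant Potentials in Eigenvalue Coordinates

The Langevin generator and semigroup of $\pi$ are

$$L=\tfrac1n\Delta-\nabla\operatorname{tr}V\cdot\nabla,\qquad P_t=e^{tL}.$$

We call a function *invariant* if it is invariant under conjugation. The gradient flow of such a function is equivariant [16, Theorems 1 and 2].

Let $\mathfrak t=\{\theta\in\mathbb R^n:\sum_i\theta_i=0\}$ and $\theta_{ij}=\theta_i-\theta_j$. Conjugacy classes are parametrized by the closure of the simplex

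$$\mathcal A=\{\theta\in\mathfrak t:\theta_1<\dots<\theta_n<\theta_1+2\pi\}.$$

We identify a smooth invariant $G$ with the smooth function $\theta\mapsto G(\operatorname{diag}e^{i\theta})$ on $\mathfrak t$. It is symmetric under reflection in each wall of $\mathcal A$. By Weyl's integration formula, $\pi$ has density proportional to $e^{-nE}$ on $\mathcal A$, where

$$E(\theta)=\sum_iV(\theta_i)-\frac2n\sum_{i<j}\log\Big|\sin\frac{\theta_{ij}}2\Big|.$$

On invariant functions $L=\frac1n\Delta-\nabla E\cdot\nabla$, with derivatives taken in $\mathfrak t$. We use this formula to define $L$ on all smooth functions on $\mathcal A$. Writing $c_{ij}=c(\theta_{ij})$, the Hessian of $E$ is

$$A(a,b)=\sum_iV''(\theta_i)a_ib_i+\frac1n\sum_{i<j}c_{ij}(a_i-a_j)(b_i-b_j).$$

We denote the gradient and Hessian of $G$ on $\mathfrak t$ by $u$ and $H$, and set

$$D_{ij}=\tfrac12(u_i-u_j)\cot(\theta_{ij}/2).$$

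On the group, $\|\nabla G\|_{\rm op}=\max_i|u_i|$. The eigenvalues of $\operatorname{Hess}G$ are those of $H$ together with the numbers $D_{ij}$ (Appendix B.1).

## 4 Dimension-Free Flows from Invariant Potentials

Let $\ell_n(V)$ be the infimum of the Lipschitz constants of all maps $SU(n)\to SU(n)$ that push Haar measure to $\pi_{V,n}$.

**Theorem 1.** *Let $V$ be smooth.*

1. *If $\min\varrho_V>0$, then $\sup_n\ell_n(V)<\infty$. The transports can be chosen to be equivariant diffeomorphisms, generated by invariant potentials, whose inverses are also uniformly Lipschitz.*
2. *If $\min\varrho_V=0$, then $\ell_n(V)\to\infty$.*
3. *If $\min\varrho_V<0$, then $\ell_n(V)\ge e^{cn}$ for some $c>0$ and all large $n$.*

The argument has three parts.

1. **Positive eigenvalue density $\Rightarrow$ decay of derivatives of invariant potentials (Theorem 2).**
2. **Decay of derivatives $\Rightarrow$ dimension-free flows (Theorems 3 and 4).**
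3. **Loss of positivity $\Rightarrow$ no dimension-free transport (Theorem 5).**

Theorem 1 follows at once from Theorems 3 and 5. The proofs are in the appendix.

### 4.1 Decay of Derivatives of Invariant Potentials

To treat both flows together, we consider, for $\sigma\in\{0,1\}$,

$$\partial_tG=LG-\sigma|\nabla G|^2.\tag{4}$$

The solution is $P_tG_0$ if $\sigma=0$, and $-\frac1n\log P_te^{-nG_0}$ if $\sigma=1$.

**Theorem 2.** *There are $C,\alpha,n_0>0$, depending only on $\Lambda$ and $\varepsilon$, with the following property. Let $V\in\mathcal V(\Lambda,\varepsilon)$ and $n\ge n_0$. Let $G_0$ be smooth and invariant, with $\|\nabla G_0\|_{\rm op}\le N$ and $\|\operatorname{Hess}G_0\|\le N$ everywhere. Then the solution of (4) satisfies, everywhere on $SU(n)$,*

$$\max\big\{\|\nabla G_t\|_{\rm op},\ \lambda_{\max}(\operatorname{Hess}G_t)\big\}\le CN\exp\Big(-\alpha t+C\sigma\int_0^t\frac{\sup|\nabla G_s|}{\sqrt n}\,ds\Big).$$

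For $\sigma=0$ the theorem also applies to $-G$, so the Hessian bound is two-sided.

### 4.2 A Uniformly Bi-Lipschitz Equivariant Flow

**Theorem 3.** *There is $C=C(\Lambda,\varepsilon)$ such that, for all $V\in\mathcal V(\Lambda,\varepsilon)$ and $n\ge2$, some smooth family of invariant potentials $(\Phi_s)_{0\le s\le1}$ satisfies*

$$\|\nabla\Phi_s\|_{\rm op}\le C,\qquad\|\operatorname{Hess}\Phi_s\|\le C,$$

*and the flow $T_s$ of $\nabla\Phi_s$ pushes Haar measure exactly to $\pi_{sV,n}$. In particular $T_1$ and $T_1^{-1}$ are equivariant and $e^C$-Lipschitz.*

### 4.3 The Fokker–Planck Flow

Let $f$ be the density of Haar measure with respect to $\pi$, and put $\rho_t=(P_tf)\pi$. The flow of [16, Theorem 4] is, up to a constant rescaling of time, the gradient flow of $g_t=\frac1n\log(\pi/\rho_t)$.

**Theorem 4.** *If $V$ is smooth and $\min\varrho_V>0$, the flow of $\nabla g_t$ converges uniformly as $t\to\infty$ to an equivariant transport from Haar measure to $\pi_{V,n}$. Its Lipschitz constant is bounded independently of $n$.*

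We make no claim about the inverse of this map.

### 4.4 Necessity of a Positive Eigenvalue Density

**Theorem 5.** *Let $V$ be smooth.*

1. *If $\min\varrho_V=0$, then $\ell_n(V)\to\infty$.*
2. *If $\min\varrho_V<0$, there is $c>0$ such that the following holds for all large $n$. If a Lipschitz map $T$ pushes Haar measure to a measure at total variation distance $\tau\le c$ from $\pi_{V,n}$, then*
$$\operatorname{Lip}(T)^2\ge\frac{cn}{\tau+e^{-cn}}.$$

Thus beyond the threshold even a small fixed error requires a Lipschitz constant of order at least $\sqrt n$.

## 5 Applications

### 5.1 Gauge Theory Densities

For the family (1) with $\beta=\lambda n^2$ we have $V(x)=-\lambda\sum_kc_k\cos kx$. Uniformly Lipschitz transports from Haar measure therefore exist exactly when

$$1+\lambda\sum_kk\,c_k\cos kx>0\quad\text{for all }x.$$

For the Wilson action this reads $|\lambda|<1$.

On a two-dimensional rectangular lattice with free boundary conditions, the plaquette variables in axial gauge are independent with law $\pi_{V,n}$ [11]. If $\min\varrho_V>0$, applying $T_1$ to each of them gives an exact sampler. In the product metric on plaquette variables, its bi-Lipschitz constant is independent of both $n$ and the volume.

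### 5.2 Comparison with Haar Measure

Let $V\in\mathcal V(\Lambda,\varepsilon)$, and let $C$ be as in Theorem 3.

**The whole Langevin spectrum.** For every $k$ and $n$, the $k$-th eigenvalues satisfy

$$e^{-2C}\lambda_k(-\Delta/n)\le\lambda_k(-L)\le e^{2C}\lambda_k(-\Delta/n).$$

Indeed, composition with $T_1$ is unitary between the two $L^2$ spaces and changes Dirichlet energies by a factor of at most $e^{2C}$. The min–max principle then applies, as in [20].

**All eigenvalue gaps.** The map $T_1$ preserves diagonal matrices. If it sends $\operatorname{diag}e^{i\theta}$ to $\operatorname{diag}e^{i\theta'}$, then for all $j,k$,

$$e^{-C}|e^{i\theta_j}-e^{i\theta_k}|\le|e^{i\theta'_j}-e^{i\theta'_k}|\le e^{C}|e^{i\theta_j}-e^{i\theta_k}|.$$

To see this, note that $DT_1$ preserves the vector fields generated by conjugation. For a unit generator in the $(j,k)$ root plane, that field has length $|e^{i\theta_j}-e^{i\theta_k}|$.

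## 6 Conclusion

For smooth single-trace densities on $SU(n)$, flows of invariant potentials achieve a dimension-free Lipschitz constant whenever any transport from Haar measure does. One inequality on the Fourier series of the action decides when this happens.

**Further considerations.** Our constants are not explicit, because Lemma 2 uses compactness. We have not determined the rate of divergence at the threshold, or the size of a network needed to represent $\Phi_s$. The proof relies on eigenvalue coordinates, so it does not cover the coupled matrices of gauge theory in three or more dimensions.

# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 2

Throughout this subsection $V\in\mathcal V(\Lambda,\varepsilon)$, and constants depend only on $\Lambda$ and $\varepsilon$. Let $\mu_\theta=\frac1n\sum_i\delta_{\theta_i}$, and let $W_1$ be the Wasserstein distance on the circle. For $\eta>0$ define the good set

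$$\mathcal G=\{\theta\in\mathcal A:W_1(\mu_\theta,\mu_V)\le\eta\}.$$

For $0<\delta<1$, fix an even Lipschitz function $c^\delta$ on the circle with $0\le c^\delta\le c$. We take it to vanish within distance $2\delta$ of $0$ and to equal $c$ at distance at least $3\delta$. Let $A_\delta$ be the form $A$ with $c$ replaced by $c^\delta$. Then $A\ge A_\delta\ge-\Lambda$.

#### A.1.1 Damping on the good set

**Lemma 1.** *One can choose $\delta,\eta>0$ and $\kappa_0\in(0,1]$ so that, for all $\theta\in\mathcal G$, $a\in\mathfrak t$ and $1\le i\le n$,*

$$A_\delta(a,a)\ge\kappa_0|a|^2,\qquad\frac1n\sum_kc^\delta_{ik}\ge3\Lambda+1.$$

*Proof.* Put $\varrho_i=\varrho_V(\theta_i)$ and $f_i=\varrho_ia_i$. Let $q\in(0,1]$ be a uniform lower bound for $\min\varrho_V/\max\varrho_V$. The ground-state identity

$$(a_i-a_j)^2=\frac{(f_i-f_j)^2}{\varrho_i\varrho_j}+a_i^2\Big(1-\frac{\varrho_i}{\varrho_j}\Big)+a_j^2\Big(1-\frac{\varrho_j}{\varrho_i}\Big)$$

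gives

$$A_\delta(a,a)=\frac1n\sum_{i<j}c^\delta_{ij}\frac{(f_i-f_j)^2}{\varrho_i\varrho_j}+\sum_ia_i^2\Big[V''(\theta_i)-\int c^\delta(\theta_i-y)\frac{\varrho_i-\varrho_V(y)}{\varrho_V(y)}\,d\mu_\theta(y)\Big].$$

Replacing $\mu_\theta$ by $\mu_V$ changes the bracket by at most $C_\delta\eta$. After this replacement the bracket is $O(\delta)$, by (3), the evenness of $c^\delta$ and the $C^2$ bound on $\varrho_V$.

Since $\sum_ia_i=0$,

$$\frac1{2n}\sum_{i<j}\frac{(f_i-f_j)^2}{\varrho_i\varrho_j}=\frac12\Big(\sum_i\varrho_ia_i^2\Big)\Big(\frac1n\sum_j\frac1{\varrho_j}\Big)\ge\frac q2|a|^2.$$

We have $c^\delta_{ij}\ge\frac12$ except for pairs at circular distance less than $3\delta$. An arc of length $6\delta$ has $\mu_\theta$-mass at most $C\delta+\eta/\delta$. These pairs therefore contribute at most $q^{-1}(C\delta+\eta/\delta)|a|^2$ to the left side of the last display. Hence

$$A_\delta(a,a)\ge(q/2-C\delta-C_\delta\eta)|a|^2.$$

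Also $\frac1n\sum_kc^\delta_{ik}\ge\varepsilon\pi^{-1}\cot(3\delta/2)-C_\delta\eta$. Choose $\delta$ small, then $\eta$ small, and set $\kappa_0=q/4$. ∎

We fix these constants. Define $\kappa(\theta)=\kappa_0$ on $\mathcal G$ and $\kappa(\theta)=-3\Lambda$ elsewhere, and set $\alpha=\kappa_0/4$.

#### A.1.2 Approximate critical points are close to equilibrium

**Lemma 2.** *There are $\gamma>0$ and $n_0$ such that, if $n\ge n_0$, $\varphi\in\mathcal A$ and $|\nabla E(\varphi)|^2\le\gamma n$, then $W_1(\mu_\varphi,\mu_V)\le\eta/2$.*

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and $|\nabla E(\varphi)|^2/n\to0$. Along a subsequence the potentials converge in $C^3$ to some $V$, their densities converge uniformly to $\varrho_V\ge\varepsilon$, and $\mu_\varphi\to\mu\ne\mu_V$ weakly.

The gradient on $\mathfrak t$ has components

$$(\nabla E)_i=V'(\varphi_i)-\int V'd\mu_\varphi-\frac1n\sum_{j\ne i}\cot\frac{\varphi_{ij}}2.$$

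Multiply by $h(\varphi_i)/n$ for a smooth $h$, sum over $i$, symmetrize and pass to the limit. With $\lambda=\int V'd\mu$, this gives

$$\frac12\iint\big(h(x)-h(y)\big)\cot\frac{x-y}2\,d\mu(x)\,d\mu(y)=\int(V'-\lambda)h\,d\mu.$$

The integrand on the left is extended continuously to the diagonal.

For $|z|<1$ take $h(x)=(e^{ix}+z)/(e^{ix}-z)$, and set $F(z)=\int h\,d\mu$. The real part of $h$ is the Poisson kernel, and

$$\big(h(x)-h(y)\big)\cot\frac{x-y}2=i\big(1-h(x)h(y)\big).$$

Taking real parts, we obtain

$$\operatorname{Re}F\,\operatorname{Im}F=\int(V'-\lambda)\operatorname{Re}h\,d\mu.$$

Thus $|\operatorname{Im}F|\le\sup|V'-\lambda|$, so $F$ lies in the Hardy space $H^2$. It follows that $\mu=\rho\,dx/2\pi$, where $\rho=\operatorname{Re}F$ on the circle. Radial limits give $\rho\,(\operatorname{Im}F-V'+\lambda)=0$ almost everywhere.

The function $F_V(z)=1-2\sum_{k\ge1}k\hat V_kz^k$ has boundary values $\varrho_V+iV'$. Put $Y=F-F_V+i\lambda\in H^2$. At almost every boundary point, either $\rho>0$ and $\operatorname{Im}Y=0$, or $\rho=0$ and $\operatorname{Re}Y\le-\varepsilon$. Therefore $S\circ Y$ has zero boundary values, where

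$$S(w)=(\operatorname{Re}w+\varepsilon)_+\,|\operatorname{Im}w|.$$

The function $S$ is continuous, nonnegative, and harmonic where it is positive. So it is subharmonic, and so is $S\circ Y$. Since $Y$ converges to its boundary values in $L^2$, the circular means of $S\circ Y$ tend to zero as the radius tends to $1$. Hence $S\circ Y\equiv0$.

Now $\operatorname{Re}Y(0)=0$, so $\operatorname{Im}Y$ vanishes near $0$. Thus $Y$ is constant, with zero real part. This says that $\mu=\mu_V$, a contradiction. ∎

#### A.1.3 A weighted maximum principle

The energy $E$ is unbounded, so we build a weight from its Moreau envelope

$$\widetilde E(\theta)=\min_{\varphi\in\mathcal A}\big\{E(\varphi)+\Lambda|\theta-\varphi|^2\big\},\qquad\theta\in\mathfrak t.$$

The expression in braces is strongly convex in $\varphi$ and tends to infinity at $\partial\mathcal A$. Its minimizer $\varphi=\varphi(\theta)$ is therefore unique, interior, and smooth in $\theta$. Moreover

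$$\nabla\widetilde E(\theta)=2\Lambda(\theta-\varphi)=\nabla E(\varphi),\qquad\operatorname{Hess}\widetilde E\le2\Lambda.$$

Since $\operatorname{diam}\mathcal A\le4\pi\sqrt n$, on $\overline{\mathcal A}$ we have $|\nabla\widetilde E|\le C\sqrt n$ and $\operatorname{osc}\widetilde E\le Cn$.

For $\theta\in\mathcal A$, the bound $A\ge-\Lambda$ gives

$$\nabla E(\theta)\cdot\nabla\widetilde E(\theta)\ge2\Lambda\big(\nabla E(\varphi)\cdot(\theta-\varphi)-\Lambda|\theta-\varphi|^2\big)=\tfrac12|\nabla\widetilde E(\theta)|^2.$$

Hence $L\widetilde E\le2\Lambda-\frac12|\nabla\widetilde E|^2$.

Decrease $\gamma$ so that $\gamma\le\eta^2$. If $|\nabla\widetilde E(\theta)|^2\le\gamma n$, then $W_1(\mu_\theta,\mu_\varphi)\le|\theta-\varphi|/\sqrt n\le\eta/2$, and Lemma 2 gives $\theta\in\mathcal G$. So $|\nabla\widetilde E|^2>\gamma n$ outside $\mathcal G$.

Set $K=4(3\Lambda+\kappa_0)/\gamma$ and

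$$\Omega=\exp\Big(\frac Kn\big(\widetilde E-\min_{\overline{\mathcal A}}\widetilde E\big)\Big).$$

For $n^2\ge4K$,

$$\frac{L\Omega}\Omega=\frac KnL\widetilde E+\frac{K^2}{n^3}|\nabla\widetilde E|^2\le\frac{2K\Lambda}n-\frac K{4n}|\nabla\widetilde E|^2.$$

After increasing $n_0$, we therefore have on $\mathcal A$

$$1\le\Omega\le C,\qquad|\nabla\log\Omega|\le C_1/\sqrt n,\qquad L\Omega\le(\kappa-2\alpha)\Omega.\tag{5}$$

Now let $G$ solve (4), and define

$$\mathcal L=L-2\sigma u\cdot\nabla,\qquad R(t)=\exp\Big(-\alpha t+2C_1\sigma\int_0^t\frac{\sup|\nabla G_s|}{\sqrt n}\,ds\Big).$$

Then (5) yields

$$(\partial_t-\mathcal L)(R\Omega)\ge(\alpha-\kappa)R\Omega.\tag{6}$$

We say that $\zeta$ *touches* $m$ at a point if $\zeta$ is smooth near that point, $\zeta\le m$ nearby, and equality holds at the point.

**Lemma 3.** *Let $m\ge0$ be continuous on $[0,\infty)\times\mathfrak t$, symmetric under reflection in the walls of $\mathcal A$, and touched by some function at every point. Let $M\ge0$. Suppose that at each $(t,\theta)\in(0,\infty)\times\mathcal A$, either $m\le MR$, or some $\zeta$ touches $m$ there and satisfies*

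$$(\partial_t-\mathcal L)\zeta\le-\kappa m+MR$$

*at that point. Then $m\le C\big(M+\sup m(0,\cdot)\big)R$ on $[0,\infty)\times\overline{\mathcal A}$.*

*Proof.* Let $Q$ be the maximum of $m/(R\Omega)$ on $[0,t_1]\times\overline{\mathcal A}$, attained at $(t,\theta)$. If $t=0$, then $Q\le\sup m(0,\cdot)$. So assume $t>0$ and $Q>0$.

Suppose first that $\theta\in\partial\mathcal A$. The reflections in the walls through $\theta$ generate a finite group. Average a touching function over this group. The result $\zeta$ still touches $m$, and $\nabla\zeta(\theta)$ lies in the space $\mathfrak f$ of vectors parallel to all these walls.

Let $v$ be the component of $\varphi(\theta)-\theta$ orthogonal to $\mathfrak f$. Since $\varphi(\theta)$ is interior, $v$ has positive inner product with the inward normal of every wall through $\theta$. Thus $v\neq0$ and $v$ points into $\mathcal A$. But $\partial_v\zeta=0$ and $\partial_v\widetilde E=-2\Lambda|v|^2<0$. So $\zeta/\Omega$ strictly increases along $v$, which contradicts maximality.

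Hence $\theta\in\mathcal A$. Under the first alternative, $Q\le M$. Under the second, $\zeta-QR\Omega$ has a local maximum at $(t,\theta)$ among times at most $t$. By (6),

$$(\alpha-\kappa)m\le(\partial_t-\mathcal L)\zeta\le-\kappa m+MR.$$

So $Q\le M/\alpha$. Since $t_1$ is arbitrary and $\Omega\le C$, the lemma follows. ∎

#### A.1.4 The gradient and Hessian bounds

We apply Lemma 3 in turn to

$$m_1=\frac{|u|}{\sqrt n},\qquad m_2=\max_{i,j}(u_i-u_j),\qquad m_3=\max\{0,\lambda_{\max}(\operatorname{Hess}G)\}.$$

Each is symmetric in the walls, is a maximum of a compact family of smooth functions, and is initially at most $2N$. For $m_3$ the family is $\operatorname{Hess}G(X,X)$, with $X$ left-invariant and $|X|\le1$. We need only consider points where the function in question is positive. We use the evolution equations (B1)–(B3) of Appendix B.2.

**1) The gradient in mean square.** Fix $a$ to be the value of $u/|u|$ at the point. Then $\zeta=a\cdot u/\sqrt n$ touches $m_1$, and (B1) gives

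$$(\partial_t-\mathcal L)\zeta=-A(a,a)m_1\le-\kappa m_1.$$

Hence $m_1\le CNR$.

**2) The gradient in operator norm.** Let $u_i$ be the largest component and $u_j$ the smallest, so that $u_i\ge0\ge u_j$. By (B1),

$$(\partial_t-\mathcal L)(u_i-u_j)\le\Lambda m_2-\frac1n\sum_{k\ne i}c_{ik}(u_i-u_k)-\frac1n\sum_{k\ne j}c_{jk}(u_k-u_j).$$

All summands are nonnegative, so we may replace $c$ by $c^\delta$. We have $\frac1n\sum_k|u_k|\le m_1$, so by Lemma 1 the right side is at most $-\kappa m_2+Cm_1$. Hence $\|\nabla G\|_{\rm op}\le m_2\le CNR$.

**3) The Hessian.** We have $H\le m_3$ and $D_{kl}\le m_3$ for all $k\ne l$. In addition,

$$|D_{kl}|\le m_2/\delta\quad\text{if }\theta_k,\theta_l\text{ are at circular distance at least }\delta.\tag{7}$$

Suppose first that $Ha=m_3a$ for a unit vector $a\in\mathfrak t$. By (B2),

$$(\partial_t-\mathcal L)H(a,a)\le-2m_3\sum_iV''(\theta_i)a_i^2-\frac2n\sum_{i<j}c_{ij}(m_3-D_{ij})(a_i-a_j)^2+\Lambda m_2.$$

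Again we may replace $c$ by $c^\delta$. Using (7) and $\sum_{i<j}(a_i-a_j)^2=n$, we bound the right side by

$$-2m_3A_\delta(a,a)+Cm_2\le-\kappa m_3+Cm_2.$$

Otherwise $m_3=D_{ij}$ for some pair. If that pair is at distance at least $\delta$, then (7) gives the first alternative of Lemma 3. If it is closer, the term $\mathcal R_{ij}$ in (B3) satisfies $|\mathcal R_{ij}|\le3\Lambda m_3+\Lambda m_2$. Every other term on the right of (B3) is nonpositive, so

$$(\partial_t-\mathcal L)D_{ij}\le\frac1n\sum_{k\ne i,j}c^\delta_{ik}(D_{jk}-m_3)+3\Lambda m_3+\Lambda m_2.$$

Here $c^\delta_{ii}=c^\delta_{ij}=0$. Whenever $c^\delta_{ik}\ne0$, the points $\theta_j,\theta_k$ are at distance at least $\delta$. By (7) and Lemma 1, the right side is at most $-\kappa m_3+Cm_2$.

Lemma 3 now gives $m_3\le CNR$, which proves Theorem 2. ∎

### A.2 Proof of Theorem 3

For $s\in[0,1]$ we have $\varrho_{sV}=1-s+s\varrho_V$, so $sV\in\mathcal V(\Lambda,\varepsilon)$. Let $\pi_s$, $L_s$ and $P^s_t$ correspond to $sV$, and define

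$$F_s=\operatorname{tr}V-\int\operatorname{tr}V\,d\pi_s,\qquad\Phi_s=-\int_0^\infty P^s_tF_s\,dt.$$

For fixed $n$ the integral converges in $C^\infty$. It is the unique solution of $L_s\Phi_s=F_s$ with $\pi_s$-mean zero. It is invariant, and it is smooth in $(s,U)$ by elliptic regularity. Moreover

$$\operatorname{div}(\pi_s\nabla\Phi_s)=n\pi_sL_s\Phi_s=n\pi_sF_s=-\partial_s\pi_s.$$

So the flow $T_s$ pushes $\pi_0$, which is Haar measure, to $\pi_s$.

For $G=F_s$ we have $u_i=V'(\theta_i)-\int V'd\mu_\theta$. Thus $|u_i|\le2\Lambda$, $\|H\|\le\Lambda$ and $|D_{ij}|\le\Lambda$. For $n\ge n_0$, apply Theorem 2 with $\sigma=0$ to $\pm F_s$ and integrate in $t$. This gives the stated bounds on $\Phi_s$. For the finitely many $n<n_0$, the Poincaré inequality and Schauder estimates bound $\Phi_s$ in $C^2$ in terms of $n_0$ and $\Lambda$.

Finally, if $J_s=DT_s\,v$, then $\frac d{ds}|J_s|^2=2\operatorname{Hess}\Phi_s(J_s,J_s)$. Hence $e^{-C}|v|\le|J_1|\le e^C|v|$. ∎

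### A.3 Proof of Theorem 4

Fix $\Lambda,\varepsilon$ with $V\in\mathcal V(\Lambda,\varepsilon)$, and write $f_t=P_tf$. The function $g_t=-\frac1n\log f_t$ solves (4) with $\sigma=1$ and $g_0=-\operatorname{tr}V+\text{const}$. Also $\partial_t\rho_t+\operatorname{div}(\rho_t\nabla g_t)=0$.

For fixed $n$, $f_t\to1$ exponentially fast in every $C^k$ norm. So the flow converges uniformly to an equivariant transport, whose Lipschitz constant is at most $\exp\int_0^\infty\sup\lambda_{\max}(\operatorname{Hess}g_t)\,dt<\infty$. By Theorem 2 it suffices to show that

$$\sup|\nabla g_t|\le C\sqrt n\,e^{-ct}\tag{8}$$

with $C,c>0$ independent of $n$.

We have $\operatorname{Hess}\operatorname{tr}V\ge-\Lambda$ and $\operatorname{diam}SU(n)\le2\pi\sqrt n$. We use the gradient bound, Wang's Harnack inequality and the reverse local log-Sobolev inequality [1, Chapters 3 and 5]. For smooth $h>0$, $q\ge2$ and all $U,U'$, they give respectively

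$$|\nabla P_th|\le e^{\Lambda t}P_t|\nabla h|,\qquad(P_1h)^q(U)\le e^{Cn^2}P_1(h^q)(U'),\qquad\tfrac1n|\nabla\log P_1h|^2\le C\operatorname{osc}\log h.\tag{9}$$

The first inequality proves (8) on any fixed bounded time interval.

By (2) and Theorem 3, $\operatorname{Ent}_\pi h^2\le\frac Cn\int|\nabla h|^2d\pi$. This implies hypercontractivity and reverse hypercontractivity [1, 22] with a rate $b>0$ independent of $n$. That is, for $h>0$ and $|q-1|\le e^{bt}|p-1|$, the $L^p(\pi)$ means satisfy

$$\|P_th\|_q\le\|h\|_p\quad(1<p\le q),\qquad\|P_th\|_q\ge\|h\|_p\quad(q\le p<1).$$

Let $t$ be large enough that $\xi=e^{-bt/2}\le\frac14$, and put $q=1/(2\xi)$. Since $\int f\,d\pi=1$ and $|\log f|\le2\Lambda n^2$, we have $\|f\|_{1+\xi}\le e^{4\Lambda\xi n^2}$ and $\|f\|_{1-\xi}\ge e^{-4\Lambda\xi n^2}$. Using the exponents $q$ and $-q$, we get

$$\|f_t\|_q,\ \|1/f_t\|_q\le e^{4\Lambda\xi n^2}.$$

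Integrating the second inequality of (9) in $U'$ gives $P_1h\le e^{Cn^2/q}\|h\|_q$. Apply this to $f_t$ and to $1/f_t$, and use $1/P_1f_t\le P_1(1/f_t)$. The result is $|\log f_{t+1}|\le C\xi n^2$. The third inequality of (9) then gives $|\nabla g_{t+2}|^2\le C\xi n$, which proves (8). ∎

### A.4 Proof of Theorem 5

Constants may now depend on $V$.

**1) Comparison with $U(n)$.** Let $w=e^{-n\operatorname{tr}V}$, and let $\tilde\pi=\tilde Z^{-1}w\,dU$ be the corresponding probability measure on $U(n)$. For $U\in U(n)$ and $|s|\le2\pi/n$, Taylor's formula gives

$$\log w(e^{is}U)=\log w(U)-ns\operatorname{tr}V'(U)+O(1).\tag{10}$$

In particular,

$$w(e^{is}U)+w(e^{-is}U)\ge c\,w(U).\tag{11}$$

Haar measure on $U(n)$ is the law of $e^{is}U$, where $U$ is Haar in $SU(n)$ and $s$ is independent and uniform on $[-\pi/n,\pi/n]$.

The integral $\int_{U(n)}w(e^{is}U)\,dU$ does not depend on $s$. Differentiating it twice gives $\int(\operatorname{tr}V')^2d\tilde\pi\le\sup|V''|$. So at least half of $\tilde Z$ comes from matrices with $|\operatorname{tr}V'|\le C$. Applying (10) at those matrices shows that $\tilde Z\le CZ$. Together with (11), this yields, for Borel $B\subset SU(n)$,

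$$\pi(B)\le C\,\tilde\pi\{e^{is}U:U\in B,\ |s|\le\pi/n\}.\tag{12}$$

Hiai and Petz [14] prove that under $\tilde\pi$ the empirical eigenvalue measure satisfies a large deviation principle at speed $n^2$. The rate function has a unique minimizer $\mu_*$, and up to an additive constant it equals

$$\int V\,d\mu-\iint\log|e^{ix}-e^{iy}|\,d\mu\,d\mu=\text{const}+\sum_{k\ge1}\frac{|\hat\mu_k+k\hat V_k|^2}k.$$

Thus the empirical measure lies outside any given neighborhood of $\mu_*$ with probability at most $Ce^{-cn^2}$. By (12), the same holds under $\pi$. If $\varrho_V\ge0$, the displayed formula shows that $\mu_*=\mu_V$.

**2) The case $\min\varrho_V=0$.** Suppose that $\ell$-Lipschitz transports exist for infinitely many $n$. By (2), $-L$ then has spectral gap at least $1/(2\ell^2)$. So for smooth invariant $G$,

$$\frac1{2\ell^2}\int|u|^2d\pi\le n\int(LG)^2d\pi=\int\Big(A(u,u)+\frac1n\operatorname{tr}H^2\Big)d\pi.\tag{13}$$

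The equality follows from $a\cdot\nabla LG=L(a\cdot u)-A(a,u)$ and integration by parts on $\mathcal A$. There is no boundary term, since $e^{-nE}$ vanishes on the walls.

Let $a$ be a smooth function on the circle with $\int a\,d\mu_V=0$. Take $G=\operatorname{tr}\phi$, where $\phi'=a-\int a\,\frac{dx}{2\pi}$. Then $u_i=a(\theta_i)-\int a\,d\mu_\theta$ and $\operatorname{tr}H^2=O(n)$. Divide (13) by $n$ and let $n\to\infty$:

$$\frac1{2\ell^2}\int a^2d\mu_V\le\int V''a^2d\mu_V+\frac12\iint c(x-y)\big(a(x)-a(y)\big)^2d\mu_V\,d\mu_V.$$

Write $\varrho=\varrho_V$ and $h=\varrho a$. The right side equals $\int h\,|D|h\,\frac{dx}{2\pi}$, by (3) and the identity

$$\big(h(x)-h(y)\big)^2=\varrho(x)\varrho(y)\big(a(x)-a(y)\big)^2+\big(\varrho(x)-\varrho(y)\big)\big((\varrho a^2)(x)-(\varrho a^2)(y)\big).$$

Hence every smooth $h$ with mean zero and support in $\{\varrho>0\}$ satisfies

$$\int\frac{h^2}\varrho\,dx\le2\ell^2\|h\|_{L^2(dx)}\|h'\|_{L^2(dx)}.$$

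Let $x_0$ be the left endpoint of a component of $\{\varrho>0\}$. Since $\varrho$ is smooth and nonnegative, $\varrho(x)\le C(x-x_0)^2$. Take $h(x)=\chi((x-x_0)/r)$, where $\chi\ne0$ is smooth, has mean zero and is supported in $(1,2)$. As $r\to0$ the right side is constant, while the left side is at least $c/r$. This contradiction proves part 1.

**3) The case $\min\varrho_V<0$: an empty arc.** For a measure $\nu$ of mass at most one, put

$$W_\nu(y)=V(y)-2\int\log|e^{iy}-e^{ix}|\,d\nu(x).$$

This is jointly lower semicontinuous in $(\nu,y)$. The map $\nu\mapsto W_\nu$ is continuous from the weak topology to $L^1$, as one sees by approximating the kernel in $L^1$ by continuous kernels.

For $k\neq0$, the $k$-th Fourier coefficient of $W_{\mu_*}$ is $\hat V_k+(\hat\mu_*)_k/|k|$. If all these vanished we would have $\mu_*=\mu_V$, which is not a positive measure. So there are a point $y_0$ and numbers $b_1,b_2$ with

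$$\operatorname*{ess\,inf}W_{\mu_*}<b_1<b_2<W_{\mu_*}(y_0).$$

Consequently there are $r\in(0,1)$ and $c>0$ such that, for all $\nu$ near $\mu_*$, we have $W_\nu\ge b_2$ on $[y_0-3r,y_0+3r]$, and $W_\nu\le b_1$ on a set of measure at least $c$.

Label the eigenvalues at random. Under $\tilde\pi$, the conditional density of $\theta_1$ given the others is proportional to $e^{-nW_\nu}$, where $\nu=\frac1n\sum_{j\ge2}\delta_{\theta_j}$. So $\theta_1$ lies in this arc with probability at most $Ce^{-n(b_2-b_1)}+Ce^{-cn^2}$. A union bound and (12) give, for large $n$,

$$\pi\big(\text{some eigenangle lies in }[y_0-2r,y_0+2r]\big)\le e^{-cn}.\tag{14}$$

**4) The case $\min\varrho_V<0$: two separated sectors.** If $U\in SU(n)$ does not have the eigenvalue $e^{iy_0}$, choose its eigenangles in $(y_0-2\pi,y_0)$ and set $k(U)=\frac1{2\pi}\sum_j\theta_j$. This is a locally constant integer.

Among matrices with no eigenangle in $[y_0-r,y_0+r]$, let $S_0$ and $S_1$ consist of those with $k$ even and odd respectively. These sets are open. A path between them must pass through a matrix with eigenvalue $e^{iy_0}$. The distance from $e^{iy_0}$ to the spectrum is $1$-Lipschitz, so $\operatorname{dist}(S_0,S_1)\ge r/2$.

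For large $n$, outside the event in (14), multiplication by $e^{\pm2\pi i/n}$ sends each of these sets into the other. By (11),

$$\pi(S_{1-j})\ge c\big(\pi(S_j)-e^{-cn}\big),\qquad j=0,1.$$

Since $\pi(S_0\cup S_1)\ge1-e^{-cn}$, both sets have probability at least some $c_0>0$.

Let $T$ be as in the theorem, with $\tau\le c_0/2$, and let $F=\min\{1,2\operatorname{dist}(\cdot,S_0)/r\}$. Then $F\circ T$ equals $0$ and $1$ on two open sets, each of Haar measure at least $c_0/2$. The complement of their union has measure at most $\tau+e^{-cn}$. By (2),

$$\frac{c_0^2}4\le\operatorname{Var}(F\circ T)\le\frac2n\cdot\frac{4\operatorname{Lip}(T)^2}{r^2}\,(\tau+e^{-cn}).$$

This proves part 2. ∎

## B Calculus of Invariant Functions on $SU(n)$

### B.1 The Gradient and the Hessian

At $U=\operatorname{diag}e^{i\theta}$ with $\theta\in\mathcal A$, the tangent space splits into $\mathfrak t$ and the root planes indexed by $i<j$. Conjugation by diagonal matrices fixes $\mathfrak t$ and acts on the root planes by inequivalent irreducible real representations. So the gradient of an invariant $G$ lies in $\mathfrak t$, and its Hessian is block diagonal and scalar on each root plane. The diagonal torus is totally geodesic, so the block on $\mathfrak t$ is $H$.

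Let $K$ be the Killing field generated, through conjugation, by a unit element of the $(i,j)$ root plane. On the torus $K$ lies in that plane, and $|K|^2=4\sin^2(\theta_{ij}/2)$. Since $KG=0$ and $\nabla_KK=-\frac12\nabla|K|^2$,

$$\operatorname{Hess}G(K,K)=\tfrac12\nabla G\cdot\nabla|K|^2=(u_i-u_j)\sin\theta_{ij}=D_{ij}|K|^2.$$

### B.2 Evolution Equations

**Lemma 4.** *Let $G$ be an invariant solution of (4), and let $\mathcal L=L-2\sigma u\cdot\nabla$. For fixed $a\in\mathfrak t$, on $\mathcal A$,*

$$(\partial_t-\mathcal L)(a\cdot u)=-A(a,u),\tag{B1}$$

$$(\partial_t-\mathcal L)H(a,a)=-2A(a,Ha)+\frac2n\sum_{i<j}c_{ij}D_{ij}(a_i-a_j)^2-\sum_iV'''(\theta_i)a_i^2u_i-2\sigma|Ha|^2.\tag{B2}$$

*For a pair $i\ne j$ with $x=\theta_{ij}\not\equiv\pi \pmod{2\pi}$, put $\psi=2\tan(x/2)$ and $e=(e_i-e_j)/\sqrt2$. Then*

$$\begin{aligned}(\partial_t-\mathcal L)D_{ij}={}&\frac{2c_{ij}}n\big(H(e,e)-D_{ij}\big)+\frac1n\sum_{k\ne i,j}\big[c_{ik}(D_{jk}-D_{ij})+c_{jk}(D_{ik}-D_{ij})\big]\\&-2\sigma\psi'D_{ij}^2+\mathcal R_{ij},\end{aligned}\tag{B3}$$

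*where*

$$\mathcal R_{ij}=-\frac{V'(\theta_i)-V'(\theta_j)}{\sin x}D_{ij}-\frac{V''(\theta_i)u_i-V''(\theta_j)u_j}\psi.$$

*Proof.* Differentiating (4) once along $a$ gives (B1). Differentiating again and using $c'(x)=-c(x)\cot(x/2)$ gives (B2).

For (B3), write $D=D_{ij}$, so that $u_i-u_j=\psi D$. Apply (B1) with $a=e_i-e_j$ and use the product rule:

$$\psi\,(\partial_t-\mathcal L)D=D\,\mathcal L\psi+\frac2n\psi'\,(\partial_i-\partial_j)D-A(e_i-e_j,u).$$

The ingredients on the right are

$$\mathcal L\psi=\frac2n\psi''+\psi'\Big[V'(\theta_j)-V'(\theta_i)-2\sigma\psi D+\frac2n\cot\frac x2+\frac1n\sum_{k\ne i,j}\Big(\cot\frac{\theta_{ik}}2-\cot\frac{\theta_{jk}}2\Big)\Big],$$

$$(\partial_i-\partial_j)D=\frac{2H(e,e)-2\psi'D}\psi,$$

$$A(e_i-e_j,u)=V''(\theta_i)u_i-V''(\theta_j)u_j+\frac2nc_{ij}\psi D+\frac1n\sum_{k\ne i,j}\big[c_{ik}(u_i-u_k)-c_{jk}(u_j-u_k)\big].$$

Divide by $\psi$ and group the terms.

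The terms containing $V$ give $\mathcal R_{ij}$, because $\psi'/\psi=1/\sin x$. The term containing $\sigma$ gives $-2\sigma\psi'D^2$.

For the other terms without an index $k$, use

$$\psi''=\tfrac12\psi\psi',\qquad\frac{\psi'}\psi\cot\frac x2=c_{ij}=\frac{2\psi'}{\psi^2},\qquad2c_{ij}(\psi'-1)=\psi'.$$

These terms sum to

$$\frac1n\psi'D+\frac{2c_{ij}}n\big(H(e,e)-\psi'D\big)=\frac{2c_{ij}}n\big(H(e,e)-D\big).$$

Finally fix $k\ne i,j$, and put $p=\cot(\theta_{ik}/2)$ and $q=\cot(\theta_{jk}/2)$. It remains to check that

$$\psi'D\,(p-q)-c_{ik}(u_i-u_k)+c_{jk}(u_j-u_k)=\psi\big[c_{ik}(D_{jk}-D)+c_{jk}(D_{ik}-D)\big].$$

Write $y=u_j-u_k$, so that $u_i-u_k=y+\psi D$, $D_{jk}=qy/2$ and $D_{ik}=p(y+\psi D)/2$. We also have

$$c_{ik}=\frac{1+p^2}2,\qquad c_{jk}=\frac{1+q^2}2,\qquad\psi=\frac{2(q-p)}{1+pq},\qquad\psi'=\frac{(1+p^2)(1+q^2)}{(1+pq)^2}.$$

After substitution, both sides equal

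$$\frac{q^2-p^2}2\,y-\psi D\,\frac{1+p^2}2\Big(1+\frac{1+q^2}{1+pq}\Big).$$

This proves (B3). ∎
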